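\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist{noitemsep, topsep=0cm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\posdef}[1]{\mathbb{S}^{#1\times #1}_{++}}
\newcommand{\Let}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\transp}{^\top}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\reachmat}{\mathfrak{R}}
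\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject\,to}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Optimal Dictionaries Generated by Slow Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $\ell_2$-optimal dictionary minimizes the average energy of the coefficients that represent a random vector. We ask whether such a dictionary can be the reachability matrix of a real lossless linear system, and how fast that system has to be. We show that every random vector in $\R^n$ with a positive definite second moment has, for every $K\geq n$, an optimal dictionary $b,Ab,\ldots,A^{K-1}b$ in which $A$ is a rotation through angles of at most $\pi(n-1)/K$. In continuous time, with $m$ inputs and horizon $\tau$, dissipative systems with $\norm{A}\leq\rho$ attain the optimal cost for all distributions if and only if $\rho\tau\geq\pi(\lceil n/m\rceil-1)$. In infinite dimensions we find that every summable nonnegative sequence is the Karhunen--Lo\`eve spectrum of a real stationary process on an interval. The proofs rest on a description of Landau's regular Toeplitz matrices by a covariance inequality, which shows that these matrices form a convex cone.
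\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} in $\R^n$ is a spanning list of $K$ unit vectors, and the cost of representing a vector with it is the least squared $\ell_2$-norm of a list of coefficients that reproduces the vector. Sheriff and Chatterjee \cite{SC} found the dictionaries $(d_t)_{t=0}^{K-1}$ that minimize the expected cost for a random vector $V$ with second moment $\Sigma_V$. They are those whose frame operator $\sum_t d_td_t\transp$ is proportional to $\Sigma_V^{1/2}$. In this article we study when such a dictionary can be produced by a dynamical system.

The plane provides a first illustration. Take $K\geq2$ unit vectors in $\R^2$, each obtained from the previous one by a rotation through an angle $\theta$. Their frame operator has the eigenvalues
\begin{equation}\label{e:fan}
\frac12\Bigl(K\pm\frac{\sin K\theta}{\sin\theta}\Bigr).
\end{equation}
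As $\theta$ grows from $0$ to $\pi/K$, this pair moves from $(K,0)$ to $(K/2,K/2)$. By opening the fan of vectors far enough and pointing it in the right direction, we therefore obtain an optimal dictionary for any given $V$. No angle beyond $\pi/K$ is needed, and the isotropic distribution needs the largest one. In $\R^n$ there are $n-1$ eigenvalue ratios to be matched at once, and the intermediate value theorem no longer settles the matter. We shall see that the conclusions nevertheless persist.

The question comes from the control problem that motivates \cite{SC}. Consider the system
\begin{equation}\label{e:system}
x(t+1)=Ax(t)+Bu(t),\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m}.
\end{equation}
Steering it from $0$ to a random target $V$ in $N$ steps amounts to representing $V$ by the columns of the reachability matrix
\[
\reachmat_N(A,B)\Let\begin{pmatrix}B&AB&\cdots&A^{N-1}B\end{pmatrix},
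\]
and the control energy is the cost of the representation. In \cite{SC} and its sequels \cite{SC2,ASC} the vectors are optimized as though they could be chosen independently. A designer, however, chooses only $A$ and $B$, and must respect a limit on the speed of the free motion. The value found in \cite{SC} is thus a lower bound for the design problem, and it is natural to ask:
\begin{quote}
Is the cost of an $\ell_2$-optimal dictionary attained by a real lossless system, and what speed guarantees this for every distribution of the target?
\end{quote}

Several lines of work come close to this question. All finite frames with a given spectrum and given lengths are constructed in \cite{CFMPS}, with no dynamical constraint. Frames of the form $(A^tb)_t$ are the subject of dynamical sampling \cite{ACMT}; for scalable and cyclic ones in finite dimensions see \cite{AK,CRS}. Tr\'elat and Zuazua \cite{TZ} optimize $B$ for a fixed $A$, and for skew-symmetric $A$ they determine exactly when the Gramian can be a multiple of the identity. For general spectra, the strongest result we know of is Landau's theorem \cite{L} that every real list is the spectrum of a real symmetric Toeplitz matrix. Gram matrices of orbits of orthogonal matrices are Toeplitz, and the bare existence of an optimal orbit in discrete time follows quickly from that theorem. However, it gives no bound on the angles of $A$. Without such a bound it does not pass to continuous time either, because frequencies may escape to infinity as the sampling is refined.

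Our contributions are the following.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item We find the sharp bound for \emph{each} angle of $A$. Whatever the distribution, the angles can be kept within those of the real harmonic tight frame with the lowest frequencies. We also find the exact speed threshold for any number of inputs.
\item We prove the continuous-time counterpart of Landau's theorem for positive operators, in finite and in infinite rank. In finite rank the frequency bounds are sharp, and in infinite rank the solution is as smooth as the decay of the eigenvalues permits.
\item We show that Landau's regular matrices, which are defined by spectral conditions on all their leading submatrices, are described by a family of \emph{linear} inequalities. These say that the associated system is a low-pass filter, and all our upper bounds come from them.
\end{itemize}

Section \ref{s:problem} formulates the problem, states the main results, and shows by means of the uniform distribution on the sphere that the bounds cannot be lowered. Section \ref{s:toeplitz} treats regular Toeplitz matrices and can be read on its own. The main results are proved in Section \ref{s:proofs}, and Section \ref{s:conclusion} lists some remaining questions.

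\subsection*{Notations}
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the norm of $L^2[0,1]$. A polynomial $f(z)=\sum_kf_kz^k$ is identified with its coefficient vector, padded with zeros as needed, and $\norm f$ is the norm of that vector. We write $\posdef n$ for the real symmetric positive definite $n\times n$ matrices. A \emph{rotation} is a real orthogonal matrix of determinant $1$. The \emph{angles} $\theta_1\geq\cdots\geq\theta_n$ of an orthogonal matrix are the arguments in $(-\pi,\pi]$ of its eigenvalues. The \emph{frequencies} $\omega_1\geq\cdots\geq\omega_n$ of a real skew-symmetric matrix are the imaginary parts of its eigenvalues.

\section{The realization problem and its solution}\label{s:problem}

Throughout, $V$ is a random vector in $\R^n$ with $\Sigma_V\Let\EE[VV\transp]\in\posdef n$. (A singular $\Sigma_V$ is handled by working in its image; see \cite[Lemma 2.2]{SC}.) A dictionary with frame operator $W$ has the expected cost $\trace(\Sigma_VW^{-1})$. The Cauchy--Schwarz inequality gives
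\begin{equation}\label{e:CS}
\trace(\Sigma_VW^{-1})\geq\frac{\bigl(\trace\Sigma_V^{1/2}\bigr)^2}{\trace W}\qquad\text{for all }W\in\posdef n,
\end{equation}
with equality exactly when $W$ is a multiple of
\[
M_V\Let\Sigma_V^{1/2}\big/\trace\Sigma_V^{1/2}.
\]
By \cite[Theorem 2.1]{SC}, a dictionary of $K\geq n$ vectors is $\ell_2$-optimal if and only if $W=KM_V$. Every $M\in\posdef n$ of trace $1$ equals $M_V$ for some $V$, so our task is to realize an arbitrary frame operator by a slow system. We do this in three steps: in discrete time, in continuous time, and in infinite dimensions.

\subsection{Step I: discrete time}

\begin{theorem}\label{t:discrete}
Let $K\geq n$, and let $M\in\posdef n$ have trace $1$. There exist a rotation $A$ and a unit vector $b\in\R^n$ such that
\begin{itemize}[label=$\circ$, leftmargin=*]
\item $\displaystyle\sum_{t=0}^{K-1}(A^tb)(A^tb)\transp=KM$, and
\item the angles of $A$ satisfy
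\begin{equation}\label{e:angles}
\abs{\theta_k}\leq\frac{\pi\abs{n+1-2k}}{K}\qquad\text{for }k=1,\ldots,n.
\end{equation}
\end{itemize}
For $M=M_V$, the vectors $b,Ab,\ldots,A^{K-1}b$ form an $\ell_2$-optimal dictionary for $V$.
\end{theorem}

None of the bounds \eqref{e:angles} can be lowered, by Proposition \ref{p:uniform} below. With several inputs the threshold is as follows.

\begin{corollary}\label{c:multi}
Let $mN\geq n$ and $\beta\geq0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item For every $V$ there exist an orthogonal $A$ with all angles in $[-\beta,\beta]$ and a matrix $B\in\R^{n\times m}$ such that the $mN$ columns of $\reachmat_N(A,B)$ form an $\ell_2$-optimal dictionary for $V$.
\item $\beta N\geq\pi\bigl(\lceil n/m\rceil-1\bigr)$.
\end{enumerate}
\end{corollary}

\subsection{Step II: continuous time}

For the system $\dot x=Ax+Bu$, the least expected energy needed to reach $V$ from $0$ in time $\tau>0$ is $\trace\bigl(\Sigma_VW_\tau(A,B)^{-1}\bigr)$, where
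\[
W_\tau(A,B)\Let\int_0^\tau e^{tA}BB\transp e^{tA\transp}\dd t.
\]
The energy is $+\infty$ if this Gramian is singular. We consider the design of a system that generates no energy of its own, has speed at most $\rho\geq0$, and has the total gain of $m$ unit actuators:
\begin{equation}\label{e:design}
\begin{aligned}
&\minimize_{A\in\R^{n\times n},\;B\in\R^{n\times m}}&&\trace\bigl(\Sigma_VW_\tau(A,B)^{-1}\bigr)\\
&\sbjto&&\begin{cases}A+A\transp\preceq0,\\ \norm A\leq\rho,\\ \trace(B\transp B)\leq m.\end{cases}
\end{aligned}
\end{equation}

\begin{theorem}\label{t:continuous}
Let $\tau>0$.
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item For every $M\in\posdef n$ of trace $1$ there exist a real skew-symmetric $\Omega$ and a unit vector $b\in\R^n$ such that $W_\tau(\Omega,b)=\tau M$ and the frequencies of $\Omega$ satisfy
\[
\abs{\omega_k}\leq\frac{\pi\abs{n+1-2k}}{\tau}\qquad\text{for }k=1,\ldots,n.
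\]
\item The optimal value of \eqref{e:design} is at least $\bigl(\trace\Sigma_V^{1/2}\bigr)^2/(m\tau)$. Equality holds for every $V$ if and only if
\[
\rho\tau\geq\pi\bigl(\lceil n/m\rceil-1\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Step III: infinite dimensions}

Let $H$ be a real Hilbert space. We call a curve $d:[0,1]\to H$ a \emph{stationary dictionary} if there is a symmetric probability measure $\mu$ on $\R$, called a \emph{spectral measure} of $d$, such that
\[
\langle d(t),d(t')\rangle_H=\int_\R e^{\ii\omega(t-t')}\dd\mu(\omega)\qquad\text{for }t,t'\in[0,1].
\]
The curves $t\mapsto e^{t\Omega}b$ of Step II are examples. The \emph{frame operator} of $d$ is the map $v\mapsto\int_0^1\langle d(t),v\rangle_H\,d(t)\dd t$.

\begin{theorem}\label{t:infinite}
Let $M$ be a positive semidefinite operator of trace $1$ on $H$, and let $\lambda_1\geq\lambda_2\geq\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. There are constants $C_s$, depending only on $s>0$, for which the following hold.
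\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item $M$ is the frame operator of a stationary dictionary with a spectral measure $\mu$ that satisfies
\[
\int_\R\abs\omega^s\dd\mu(\omega)\leq C_s\sum_{j\geq1}j^s\lambda_j\qquad\text{for all }s>0.
\]
\item Every spectral measure $\mu$ of every stationary dictionary with frame operator $M$ satisfies
\[
\sum_{j\geq1}j^s\lambda_j\leq C_s\Bigl(1+\int_\R\abs\omega^s\dd\mu(\omega)\Bigr)\qquad\text{for all }s>0.
\]
\end{enumerate}
\end{theorem}

Part (ii) is a form of the classical fact that smooth kernels have rapidly decaying eigenvalues. We include it to show that the smoothness in (i) is the best possible.

\subsection{Discussion and a numerical example}

\begin{remark}
The difficulty lies in the requirement that the system be real. Over $\C$, if $M=\diag(\lambda_k)$, one takes $A=\diag\bigl(e^{\ii\pi(n+1-2k)/K}\bigr)$ and $b=(\sqrt{\lambda_k})_k$. This orbit closes up, in the sense that $A^Kb=\pm b$. A real orthogonal $A$ with $A^Kb=\pm b$ commutes with the frame operator of the orbit. If that operator has simple spectrum, then $A^2=I_n$, and the orbit spans at most a plane. Thus for $n\geq3$ and generic $V$ no closed real orbit is optimal. Theorem \ref{t:discrete} says that the angles of the complex construction suffice all the same.
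\end{remark}

\begin{remark}
The centred Gaussian process with covariance $\langle d(t),d(t')\rangle_H$ is stationary, and its nonzero Karhunen--Lo\`eve eigenvalues are those of the frame operator of $d$. So by Theorem \ref{t:infinite}, every summable sequence $\lambda_1\geq\lambda_2\geq\cdots\geq0$ is the Karhunen--Lo\`eve spectrum of a real, mean-square continuous, stationary process on $[0,1]$. The process can be chosen $r$ times mean-square differentiable if and only if $\sum_jj^{2r}\lambda_j<\infty$.
\end{remark}

\begin{example}
The numerical example of \cite{SC} has $K=3$ and $\Sigma_V=\begin{psmallmatrix}17/6&20/9\\20/9&11/6\end{psmallmatrix}$. The eigenvalues of $M_V$ differ by about $0.8022$, and its principal axis has the polar angle $38.7^\circ$. By \eqref{e:fan} we need $1+2\cos2\theta\approx3\times0.8022$, which gives $\theta\approx22.7^\circ$. The resulting optimal orbit has polar angles of about $16.0^\circ$, $38.7^\circ$ and $61.3^\circ$. Its cost is $1.8930$, the same as that of the two unequally spaced dictionaries computed in \cite{SC}.
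\end{example}

\subsection{The uniform distribution is the worst case}

If $V$ is uniform on the unit sphere, then $M_V=I_n/n$. In continuous time the next proposition can also be deduced from the phase alignment criterion of \cite{TZ}; the direct proof is short.

\begin{proposition}\label{p:uniform}
Let $B\in\R^{n\times m}$ and $\nu\Let\lceil n/m\rceil$.
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*]
\item Suppose that $A$ is orthogonal and that $\reachmat_N(A,B)\reachmat_N(A,B)\transp$ is a positive multiple of $I_n$. Then $\max_k\abs{\theta_k}\geq\pi(\nu-1)/N$. If $m=1$ and $A$ is a rotation, then $\abs{\theta_k}\geq\pi\abs{n+1-2k}/N$ for all $k$.
\item Suppose that $A$ is skew-symmetric and that $W_\tau(A,B)$ is a positive multiple of $I_n$. Then $\norm A\geq\pi(\nu-1)/\tau$. If $m=1$, then $\abs{\omega_k}\geq\pi\abs{n+1-2k}/\tau$ for all $k$.
\end{enumerate}
\end{proposition}

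\begin{proof}
(i) Let $(y_k)$ be an orthonormal eigenbasis of $A$ in $\C^n$, and put $u_k\Let B\transp y_k\in\C^m$. In this basis the frame operator has the entries
\[
u_k^*u_l\sum_{t=0}^{N-1}e^{\ii t(\theta_k-\theta_l)}.
\]
The sum is nonzero when $\abs{\theta_k-\theta_l}<2\pi/N$. Hence the vectors $u_k$ whose angles lie in a half-open interval of length $2\pi/N$ are nonzero and mutually orthogonal, and there are at most $m$ of them. If all angles had modulus less than $\pi(\nu-1)/N$, then $\nu-1$ such intervals would cover them, giving the contradiction $n\leq m(\nu-1)<n$.

If $m=1$, consecutive angles differ by at least $2\pi/N$. A rotation cannot have $-1$ as a simple eigenvalue, so $\theta_{n+1-k}=-\theta_k$. Therefore $2\abs{\theta_k}=\abs{\theta_k-\theta_{n+1-k}}\geq2\pi\abs{n+1-2k}/N$.

(ii) The same argument applies with $\int_0^\tau e^{\ii t(\omega_k-\omega_l)}\dd t$ in place of the sum.
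\end{proof}

\section{A convex cone of Toeplitz matrices}\label{s:toeplitz}

Let $K\geq2$, let $T=(t_{\abs{i-j}})_{i,j=0}^{K-1}$ be a real symmetric Toeplitz matrix, and let $T_k$ be its leading $k\times k$ submatrix. A vector is \emph{even} if reversing its entries leaves it unchanged, and \emph{odd} if this changes its sign. Since $T_k$ commutes with the reversal, it preserves the even and the odd subspaces, and an eigenvector for a simple eigenvalue is even or odd. The matrix $T$ is \emph{regular} if, for each $k=1,\ldots,K$, the eigenvalues of $T_k$ are simple and, listed in decreasing order, have eigenvectors that are alternately even and odd, the first being even.

\begin{theorem}[Landau \cite{L}]\label{t:landau}
Any $K$ distinct real numbers are the eigenvalues of a regular $K\times K$ real symmetric Toeplitz matrix.
\end{theorem}

For a Laurent polynomial $q(z)$, let $\mean q$ be its constant coefficient, which is its mean over the unit circle. Define a linear functional by $L_T(z^k)\Let t_{\abs k}$ for $\abs k\leq K-1$. Writing $g^*(z)\Let g(1/z)$, we have $g\transp Tf=L_T(fg^*)$ and $g\transp f=\mean{fg^*}$ for real polynomials $f,g$ of degree less than $K$. From now on
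\[
x\Let z+z^{-1},
\]
so that $x=2\cos\theta$ when $z=e^{\ii\theta}$. Let $\PP_d$ be the cone of real polynomials in $x$ of degree at most $d$ that are nonnegative on $[-2,2]$. By the Fej\'er--Riesz theorem, its elements are the products $ff^*$ with $f$ real and of degree at most $d$. Put
\begin{equation}\label{e:Phi}
\Phi_T(p)\Let L_T(xp)\mean p-L_T(p)\mean{xp}\qquad\text{for }p\in\PP_{K-2}.
\end{equation}
If the $t_k$ are the Fourier coefficients of a function and $\mean p=1$, then $\Phi_T(p)$ is the covariance of that function and $2\cos\theta$ under the probability density $p$.

\begin{theorem}\label{t:cone}
$T$ is regular if and only if $\Phi_T(p)>0$ for every nonzero $p\in\PP_{K-2}$. In particular, the regular matrices form a convex cone.
\end{theorem}

By Chebyshev's covariance inequality, the condition holds when $T$ is generated by an even function that is strictly decreasing on $[0,\pi]$. The interlacing of the even and odd spectra for monotone generating functions is due to Trench \cite{T}, and the easy half (``if'') of Theorem \ref{t:cone} extends his result. What we need is the other half. Its proof uses the link between multiple eigenvalues and pairs of eigenvectors $f,zf$, which goes back to Delsarte and Genin \cite{DG} and is also used in \cite{L}. The main step is the following lemma.

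\begin{lemma}\label{l:contact}
Let $p=ff^*\neq0$, where $f$ is real and of degree at most $K-2$. Suppose that $\Phi_T(p)=0$ and that $\Phi_T\geq0$ on a neighbourhood of $p$ in $\PP_{K-2}$. Then $f$ and $zf$, regarded as vectors in $\R^K$, are eigenvectors of $T$ with a common eigenvalue.
\end{lemma}

\begin{proof}
Normalize so that $\mean p=1$, and put $\lambda\Let L_T(p)$ and $c\Let\mean{xp}\in(-2,2)$. Define
\[
\alpha(r)\Let L_T(r)-\lambda\mean r,\qquad\ell(q)\Let\alpha\bigl((x-c)q\bigr)
\]
for polynomials $r,q$ in $x$ of degrees at most $K-1$ and $K-2$, respectively. Substitution in \eqref{e:Phi} gives
\begin{equation}\label{e:centered}
\Phi_T(q)=\ell(q)\mean q-\alpha(q)\mean{(x-c)q}.
\end{equation}
We have $\alpha(p)=\mean{(x-c)p}=0$, and hence $\ell(p)=\Phi_T(p)=0$.

\emph{First variation.} For $q\in\PP_{K-2}$, formula \eqref{e:centered} shows that $\Phi_T(p+\epsilon q)=\epsilon\ell(q)+O(\epsilon^2)$. Letting $\epsilon\downarrow0$ gives $\ell(q)\geq0$. By the solution of the truncated moment problem on a compact interval, $\ell$ is integration against a finite nonnegative measure on $[-2,2]$. Since $\ell(p)=0$, this measure is carried by the zeros of $p$. Thus
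\[
\ell(q)=w\,q(c)+\sum_iw_i\,q(x_i),
\]
where the sum is finite, $x_i\in[-2,2]\setminus\{c\}$, $p(x_i)=0$, $w\geq0$ and $w\,p(c)=0$. Writing $r=r(c)+(x-c)q$, we obtain real constants $a,a_i$ such that
\begin{equation}\label{e:alpha}
\alpha(r)=a\,r(c)+w\,r'(c)+\sum_ia_i\,r(x_i)\qquad\text{whenever }\deg r\leq K-1.
\end{equation}

\emph{Second variation.} Suppose that $w>0$. Then $c$ is an interior zero of $p$, so $p=(x-c)^2h$ with $h\geq0$ on $[-2,2]$ and $h(x_i)=0$ for all $i$. We move this double zero by setting $p_\epsilon\Let(x-c-\epsilon)^2h\in\PP_{K-2}$. Then
\begin{align*}
\ell(p_\epsilon)&=w\,h(c)\,\epsilon^2,&\mean{p_\epsilon}&=1+O(\epsilon),\\
\alpha(p_\epsilon)&=-2w\,h(c)\,\epsilon+O(\epsilon^2),&\mean{(x-c)p_\epsilon}&=-2\epsilon+O(\epsilon^2).
\end{align*}
By \eqref{e:centered},
\[
\Phi_T(p_\epsilon)=-3w\,h(c)\,\epsilon^2+O(\epsilon^3).
\]
The left side is nonnegative for small $\epsilon$, so $h(c)=0$. Consequently $p(x)=O(\abs{x-c}^3)$ near $c$ whenever $w>0$.

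\emph{Conclusion.} Let $F$ be $f$ or $zf$, and let $g\in\R^K$. Then $g\transp(T-\lambda I_K)F=\alpha(r)$, where $r\Let(Fg^*+F^*g)/2$ is a polynomial in $x$ of degree at most $K-1$. Since $\abs F^2=p$ on the unit circle, we have $\abs r\leq C\sqrt p$ on $[-2,2]$ for some $C$. In particular, $r(x_i)=0$ for all $i$.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item If $w>0$, then $r(x)=O(\abs{x-c}^{3/2})$, so $r(c)=r'(c)=0$.
\item If $w=0$, then $0=\alpha(p)=a\,p(c)$ by \eqref{e:alpha}, so $a\,r(c)=0$.
\end{itemize}
In both cases \eqref{e:alpha} gives $\alpha(r)=0$. As $g$ was arbitrary, $TF=\lambda F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cone}]
\emph{Positivity implies regularity.} Suppose that some $T_k$ has a multiple eigenvalue $\lambda$. Then it has a corresponding real eigenvector $f$ whose last entry is zero. The polynomial $p\Let ff^*$ lies in $\PP_{K-2}$ and satisfies
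\[
L_T(p)=\lambda\mean p,\qquad L_T(xp)=2(zf)\transp T_kf=\lambda\mean{xp},
\]
so $\Phi_T(p)=0$. Positivity therefore forces every $T_k$ to have simple spectrum.

Let $X$ be the Toeplitz matrix with $t_1=1$ and all other $t_k$ zero. It is regular, because the eigenvectors of $X_k$, in order of decreasing eigenvalue, are $\bigl(\sin\frac{\pi jl}{k+1}\bigr)_{l=1}^k$ for $j=1,\ldots,k$. Moreover $\Phi_X(p)=\mean{x^2p}\mean p-\mean{xp}^2>0$ for $p\neq0$. Since $\Phi_T$ is linear in $T$, positivity holds on the whole segment from $X$ to $T$. Along this segment all the eigenvalues in question stay simple, so their parities do not change, and $T$ is regular.

\emph{Regularity implies positivity.} We use induction on $K$. For $K=2$ both conditions say that $t_1>0$. Let $K\geq3$ and let $T$ be regular. For $q\in\PP_{K-2}$, let $\gamma(q)$ be the coefficient of $x^{K-2}$ in $q$. The induction hypothesis, applied to $T_{K-1}$, gives
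\begin{equation}\label{e:IH}
\Phi_T(q)>0\qquad\text{if }q\neq0\text{ and }\gamma(q)=0.
\end{equation}
Let $T(s)$ be obtained from $T$ by adding $s$ to $t_{K-1}$, that is, to the two corner entries. Then
\begin{equation}\label{e:corner}
\Phi_{T(s)}(q)=\Phi_T(q)+2s\,\gamma(q)\mean q.
\end{equation}
Let $\lambda_1^+(s)\geq\lambda_2^+(s)\geq\cdots$ and $\lambda_1^-(s)\geq\lambda_2^-(s)\geq\cdots$ be the eigenvalues of $T(s)$ on the even and the odd subspaces. The perturbation adds $2s\,g_0g_{K-1}$ to the quadratic form $g\transp Tg$. Hence each $\lambda_i^+$ is nondecreasing in $s$ and each $\lambda_i^-$ is nonincreasing. By regularity,
\begin{equation}\label{e:interlace}
\lambda_1^+(0)>\lambda_1^-(0)>\lambda_2^+(0)>\lambda_2^-(0)>\cdots.
\end{equation}

Suppose that positivity fails. Then for some sign $\eta\in\{1,-1\}$ the compact set
\[
S\Let\bigl\{q\in\PP_{K-2}\bigm|\mean q=1,\ \eta\gamma(q)\geq0,\ \Phi_T(q)\leq0\bigr\}
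\]
is nonempty. By \eqref{e:IH}, $\eta\gamma>0$ on $S$. Let $s_0\geq0$ be the maximum over $S$ of $-\Phi_T(q)/(2\eta\gamma(q))$, let $p$ be a maximizer, and fix $s\Let\eta s_0$. By \eqref{e:corner} and homogeneity, $\Phi_{T(s)}(p)=0$ and $\Phi_{T(s)}(q)\geq0$ for all $q\in\PP_{K-2}$ with $\eta\gamma(q)\geq0$. These $q$ form a neighbourhood of $p$ in $\PP_{K-2}$. Writing $p=ff^*$ and applying Lemma \ref{l:contact}, we find $\lambda$ such that
\[
f,\ zf\in\ker\bigl(T(s)-\lambda I_K\bigr).
\]
Note that $f_0f_{K-2}=\gamma(p)$ is nonzero and has the sign $\eta$.

We now locate $\lambda$ in the two spectra. As a vector in $\R^{K-1}$, $f$ is an eigenvector of $T_{K-1}$ with eigenvalue $\lambda$. Say that $\lambda$ is the $j$-th largest eigenvalue of $T_{K-1}$. Regularity gives $f_{K-2}=(-1)^{j-1}f_0$, so
\[
\eta=(-1)^{j-1}.
\]
Since $f_{K-2}\neq0$, the first $K-2$ coordinate vectors span a complement of $\ker(T_{K-1}-\lambda I_{K-1})=\R f$. Therefore $T_{K-2}-\lambda I_{K-2}$ is nonsingular and has exactly $j-1$ positive eigenvalues. By regularity, $\lceil(j-1)/2\rceil$ of them belong to even eigenvectors and $\lfloor(j-1)/2\rfloor$ to odd ones.

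Next, $\R^K$ is the direct sum of $\Span\{f+zf,\,f-zf\}$ and the subspace of vectors whose first and last entries vanish. One of the null vectors $f\pm zf$ is even and the other is odd. On the second subspace, the quadratic form of $T(s)-\lambda I_K$ is that of $T_{K-2}-\lambda I_{K-2}$. It follows that $T(s)-\lambda I_K$ is singular on both the even and the odd subspace, and has $\lceil(j-1)/2\rceil$ and $\lfloor(j-1)/2\rfloor$ positive eigenvalues on them, respectively. There are two cases.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item If $\eta=1$, then $j=2i-1$ for some $i$, and $\lambda_i^+(s)=\lambda=\lambda_i^-(s)$. But $s\geq0$, so \eqref{e:interlace} gives $\lambda_i^+(s)\geq\lambda_i^+(0)>\lambda_i^-(0)\geq\lambda_i^-(s)$.
\item If $\eta=-1$, then $j=2i$ for some $i$, and $\lambda_i^-(s)=\lambda=\lambda_{i+1}^+(s)$. But $s\leq0$, so \eqref{e:interlace} gives $\lambda_i^-(s)\geq\lambda_i^-(0)>\lambda_{i+1}^+(0)\geq\lambda_{i+1}^+(s)$.
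\end{itemize}
Each case is contradictory, which completes the induction.
\end{proof}

\begin{corollary}\label{c:closed}
Every list of $K$ real numbers is the spectrum of a real symmetric Toeplitz matrix $T$ with $\Phi_T\geq0$ on $\PP_{K-2}$.
\end{corollary}

\begin{proof}
Approximate the list by lists of distinct numbers, and apply Theorems \ref{t:landau} and \ref{t:cone}. The resulting matrices are symmetric with bounded spectra, so a subsequence converges. Its limit has both properties.
\end{proof}

\section{Proofs of Theorem \ref{t:discrete}, Corollary \ref{c:multi}, and Theorems \ref{t:continuous} and \ref{t:infinite}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:discrete}}\label{ss:discrete}

\begin{proof}
The case $K=1$ is trivial, so let $K\geq2$.

\emph{Construction of the orbit.} Apply Corollary \ref{c:closed} to the eigenvalues of $KM$ together with $K-n$ zeros. The resulting $T$ is positive semidefinite of rank $n$ and trace $K$, so $t_0=1$. Write $T=D\transp D$ with $D=\begin{pmatrix}d_0&\cdots&d_{K-1}\end{pmatrix}\in\R^{n\times K}$. The matrices $DD\transp$ and $KM$ have the same eigenvalues. After multiplying $D$ on the left by an orthogonal matrix, we may assume that $DD\transp=KM$.

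The lists $(d_0,\ldots,d_{K-2})$ and $(d_1,\ldots,d_{K-1})$ have the same Gram matrix $T_{K-1}$. Hence some orthogonal $A$ satisfies $Ad_t=d_{t+1}$ for $0\leq t\leq K-2$. If $n=K$, the first list spans a hyperplane, and we choose $A$ so that $\det A=1$. With the unit vector $b\Let d_0$ we have $d_t=A^tb$, so the orbit has the frame operator $KM$.

Since $A$ is normal and the orbit spans $\R^n$, the eigenvalues $z_k=e^{\ii\theta_k}$ of $A$ are distinct, and there are weights $w_k>0$ such that
\[
\norm{f(A)b}^2=\sum_{k=1}^nw_k\abs{f(z_k)}^2
\]
for all complex polynomials $f$.

\emph{The low-pass inequality.} Let $f$ be a complex polynomial of degree at most $K-2$. Define $p\in\PP_{K-2}$ by $p(2\cos\theta)\Let\frac12\bigl(\lvert f(e^{\ii\theta})\rvert^2+\lvert f(e^{-\ii\theta})\rvert^2\bigr)$. We have $L_T(z^k)=L_T(z^{-k})=b\transp A^kb$ for $0\leq k\leq K-1$, and $2-x=\abs{1-z}^2$ on the unit circle. Therefore
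\begin{align*}
\mean p&=\norm f^2,&\mean{(2-x)p}&=\norm{(1-z)f}^2,\\
L_T(p)&=\norm{f(A)b}^2,&L_T\bigl((2-x)p\bigr)&=\norm{(I_n-A)f(A)b}^2,
\end{align*}
and the inequality $\Phi_T(p)\geq0$ reads
\begin{equation}\label{e:lowpass}
\norm{(I_n-A)f(A)b}\,\norm f\leq\norm{f(A)b}\,\norm{(1-z)f}.
\end{equation}
In words, the state $f(A)b$ oscillates no faster, relative to its size, than the input $f$ that produced it.

\emph{The angles.} Let $\theta>0$ be an angle of $A$, and let $r$ be the number of indices $k$ with $\abs{\theta_k}<\theta$. Call the corresponding eigenvalues \emph{inner}. We claim that
\begin{equation}\label{e:claim}
r\leq K-2\quad\Longrightarrow\quad\theta\leq\frac{\pi(r+1)}K.
\end{equation}
The form $\norm{(1-z)f}^2$ on $\C^{K-1}$ is given by the second difference matrix, whose eigenvalues are $2-2\cos(\pi j)/K$ with the cosine taken at $\pi j/K$, for $j=1,\ldots,K-1$. The span of the first $r+1$ eigenvectors contains a nonzero $f$ that vanishes at the $r$ inner eigenvalues, and this $f$ satisfies
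\[
\norm{(1-z)f}^2\leq\Bigl(2-2\cos\frac{\pi(r+1)}K\Bigr)\norm f^2.
\]
Let $g$ be the monic polynomial of degree $r$ whose zeros are the inner eigenvalues. For all small $\epsilon\neq0$, the polynomial $f_\epsilon\Let f+\epsilon g$ vanishes at the inner eigenvalues but not at $e^{\ii\theta}$, so $f_\epsilon(A)b\neq0$. Every eigenvalue that is not inner satisfies $\abs{1-z_k}^2\geq2-2\cos\theta$. By \eqref{e:lowpass},
\[
2-2\cos\theta\leq\frac{\norm{(I_n-A)f_\epsilon(A)b}^2}{\norm{f_\epsilon(A)b}^2}\leq\frac{\norm{(1-z)f_\epsilon}^2}{\norm{f_\epsilon}^2}.
\]
Letting $\epsilon\to0$ proves \eqref{e:claim}.

The number $-1$ is not an eigenvalue of $A$. Indeed, if $n<K$, then \eqref{e:claim} with $\theta=\pi$ and $r=n-1$ would give $\pi\leq\pi n/K<\pi$. If $n=K$, a simple eigenvalue $-1$ would contradict $\det A=1$. Hence $A$ is a rotation and $\theta_{n+1-k}=-\theta_k$ for all $k$. For $k\leq n/2$, the angle $\theta_k$ is positive and has $r=n-2k\leq K-2$. Now \eqref{e:claim} gives \eqref{e:angles} for these $k$, and the remaining cases follow by symmetry.
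\end{proof}

\subsection{Proof of Corollary \ref{c:multi}}\label{ss:multi}

\begin{proof}
Proposition \ref{p:uniform}(i), applied to the uniform distribution, shows that (a) implies (b).

For the converse, note that $\nu\Let\lceil n/m\rceil\leq N$. Divide an orthonormal eigenbasis of $M_V$ into $m$ groups of at most $\nu$ vectors each, some possibly empty. This splits $M_V$ into an orthogonal direct sum of blocks $M_j$. For each nonempty block, Theorem \ref{t:discrete} with $K=N$, applied to $M_j/\trace M_j$, provides a pair $(A_j,b_j)$. Let $A$ be the direct sum of the $A_j$; its angles have modulus at most $\pi(\nu-1)/N\leq\beta$. Let $B_0$ have the columns $(m\trace M_j)^{1/2}b_j$, with a zero column for each empty group. Then
\[
\reachmat_N(A,B_0)\reachmat_N(A,B_0)\transp=mNM_V\qquad\text{and}\qquad\trace(B_0\transp B_0)=m.
\]
Every real square matrix is orthogonally similar to one with constant diagonal \cite[Theorem 3.1]{SC}. So there is an orthogonal $Q$ for which $B\Let B_0Q$ has unit columns. Since $BB\transp=B_0B_0\transp$, the frame operator is unchanged, and all columns of $\reachmat_N(A,B)$ are unit vectors. They form an optimal dictionary.
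\end{proof}

\subsection{Proof of Theorem \ref{t:continuous}}\label{ss:continuous}

\begin{proof}
(i) By rescaling time we may take $\tau=1$. For $K\geq\max\{n,2\}$, let $(A_K,b_K)$ be the pair constructed in Section \ref{ss:discrete}. Write $A_K=\exp(\Omega_K/K)$, where $\Omega_K$ is real and skew-symmetric with the frequencies $K\theta_k$. By \eqref{e:angles}, the $k$-th frequency has modulus at most $\pi\abs{n+1-2k}$, for every $K$. A subsequence of $(\Omega_K,b_K)$ therefore converges to a pair $(\Omega,b)$ that obeys the same bounds. Along this subsequence $e^{t\Omega_K}b_K\to e^{t\Omega}b$ uniformly on $[0,1]$, and so
\[
M=\frac1K\sum_{l=0}^{K-1}\bigl(e^{l\Omega_K/K}b_K\bigr)\bigl(e^{l\Omega_K/K}b_K\bigr)\transp\longrightarrow W_1(\Omega,b).
\]

(ii) For a feasible pair, the function $\varphi(t)\Let\trace\bigl(e^{tA}BB\transp e^{tA\transp}\bigr)$ is nonincreasing and $\varphi(0)\leq m$. Hence $\trace W_\tau(A,B)\leq m\tau$, and \eqref{e:CS} gives the lower bound.

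Suppose that $\rho\tau\geq\pi(\lceil n/m\rceil-1)$. The direct sum construction of Section \ref{ss:multi}, with part (i) in place of Theorem \ref{t:discrete}, gives a feasible pair with $W_\tau(A,B)=m\tau M_V$. This pair attains the bound.

Conversely, suppose that the optimal value equals the bound when $V$ is uniform on the sphere. The feasible set is compact and the objective is lower semicontinuous, so a minimizer $(A,B)$ exists. Equality forces $W_\tau(A,B)=(m\tau/n)I_n$ and $\varphi\equiv m$ on $[0,\tau]$. Thus
\[
0=\varphi(\tau)-\varphi(0)=\trace\bigl((A+A\transp)W_\tau(A,B)\bigr)=\frac{m\tau}n\trace(A+A\transp).
\]
Since $A+A\transp\preceq0$, the matrix $A$ is skew-symmetric. Proposition \ref{p:uniform}(ii) now gives $\rho\tau\geq\norm A\tau\geq\pi(\lceil n/m\rceil-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:infinite}}

The frequency bounds of Theorem \ref{t:continuous} grow with $n$, so we need an estimate that is independent of the dimension. For a symmetric probability measure $\mu$, let $T_\mu$ be the integral operator on $L^2[0,1]$ with kernel $\int e^{\ii\omega(t-t')}\dd\mu(\omega)$. It is positive semidefinite of trace $1$, and
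\[
\langle T_\mu u,u\rangle=\int_\R\abs{\hat u}^2\dd\mu,\qquad\text{where }\hat u(\omega)\Let\int_0^1u(t)e^{\ii\omega t}\dd t.
\]
Let $\lambda_j(\mu)$ be its $j$-th largest eigenvalue. If $\mu$ is a spectral measure of $d$ and $Ru\Let\int_0^1u(t)d(t)\dd t$, then $T_\mu=R^*R$, while the frame operator is $RR^*$. These two operators have the same nonzero eigenvalues.

We call $\mu$ \emph{low-pass} if every complex $u\in C^1[0,1]$ with $u(0)=u(1)=0$ satisfies
\begin{equation}\label{e:lowpass-c}
\norm u^2\int_\R\omega^2\abs{\hat u}^2\dd\mu\leq\norm{u'}^2\int_\R\abs{\hat u}^2\dd\mu.
\end{equation}

\begin{lemma}\label{l:limit}
Let $(\Omega,b)$ be the pair constructed in Section \ref{ss:continuous} for $\tau=1$. Then $t\mapsto e^{t\Omega}b$ has a low-pass spectral measure.
\end{lemma}

\begin{proof}
Take $\mu\Let\sum_k\abs{y_k^*b}^2\delta_{\omega_k}$, where $(y_k)$ is an orthonormal eigenbasis of $\Omega$. This is a spectral measure of the curve, and it is symmetric because $\Omega$ and $b$ are real. Given $u$, put $f_K(z)\Let\sum_{l=1}^{K-1}u(l/K)z^{l-1}$ and $v\Let\int_0^1u(t)e^{t\Omega}b\dd t$. Along the chosen subsequence,
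\begin{align*}
K^{-1}f_K(A_K)b_K&\to v,&K(I_n-A_K)&\to-\Omega,\\
K^{-1}\norm{f_K}^2&\to\norm u^2,&K\norm{(1-z)f_K}^2&\to\norm{u'}^2,
\end{align*}
where the last limit uses $u(0)=u(1)=0$. Squaring \eqref{e:lowpass}, dividing by $K$ and passing to the limit gives $\norm{\Omega v}^2\norm u^2\leq\norm v^2\norm{u'}^2$. This is \eqref{e:lowpass-c}.
\end{proof}

\begin{lemma}\label{l:local}
There is an absolute integer $\xi_0\geq100$, and for each $q>0$ a constant $c_q$, such that every low-pass $\mu$ satisfies
\[
\mu\bigl([\xi,\xi+1]\bigr)\leq c_q\bigl(\lambda_{\lfloor\xi/100\rfloor}(\mu)+\xi^{-q}\bigr)\qquad\text{for all }\xi\geq\xi_0.
\]
\end{lemma}

\begin{proof}
We test \eqref{e:lowpass-c} on the sum of a slow input that has little effect and a small fast input. Fix a smooth $\psi\geq0$ with compact support in $(0,1)$ and $\norm\psi=1$, and fix an integer $\xi_0\geq\max\{100,\norm{\psi'}\}$. For $\abs\omega\leq1$ we have $\lvert\hat\psi(\omega)\rvert\geq\kappa\Let\cos(1/2)\int\psi>0$. Let $\xi\geq\xi_0$ and $g(t)\Let\psi(t)e^{-\ii\xi t}$. Then $\norm g=1$, $\norm{g'}\leq2\xi$ and $\hat g(\omega)=\hat\psi(\omega-\xi)$.

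Let $J\Let\lfloor\xi/100\rfloor$. The span of $\sin(\pi jt)$, $1\leq j\leq J$, contains a unit vector $h$ orthogonal to the first $J-1$ eigenfunctions of $T_\mu$. It satisfies
\[
\norm{h'}\leq\pi J\leq\xi/20\qquad\text{and}\qquad\int_\R\lvert\hat h\rvert^2\dd\mu\leq\lambda_J(\mu).
\]
For $u\Let h+g/10$ we have $\norm u\geq9/10$ and $\norm{u'}\leq\xi/4$, so $\norm{u'}^2\leq\xi^2\norm u^2/8$.

Write $\norm{\cdot}_>$ and $\norm{\cdot}_<$ for the $L^2(\mu)$-norms over $\{\abs\omega>\xi/2\}$ and $\{\abs\omega\leq\xi/2\}$. By \eqref{e:lowpass-c},
\[
\frac{\xi^2}4\norm{\hat u}_>^2\leq\frac{\xi^2}8\bigl(\norm{\hat u}_>^2+\norm{\hat u}_<^2\bigr),
\]
that is, $\norm{\hat u}_>\leq\norm{\hat u}_<$. The triangle inequality, applied on both sides, gives
\[
\norm{\hat g}_>\leq20\,\lambda_J(\mu)^{1/2}+\norm{\hat g}_<.
\]
The left side is at least $\kappa\,\mu([\xi,\xi+1])^{1/2}$. The last term is at most $\sup_{\abs\omega\geq\xi/2}\lvert\hat\psi(\omega)\rvert$, which decays faster than any power of $\xi$. Squaring completes the proof.
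\end{proof}

\begin{proof}[Proof of Theorem \ref{t:infinite}]
(i) For large $n$ we have $\sigma_n\Let\lambda_1+\cdots+\lambda_n\geq1/2$. By Theorem \ref{t:continuous}(i) and Lemma \ref{l:limit}, there is a low-pass $\mu_n$ such that the nonzero eigenvalues of $T_{\mu_n}$ are the nonzero numbers among $\lambda_1/\sigma_n,\ldots,\lambda_n/\sigma_n$. Lemma \ref{l:local} gives
\begin{equation}\label{e:uniform}
\mu_n\bigl([\xi,\xi+1]\bigr)\leq c_q\bigl(2\lambda_{\lfloor\xi/100\rfloor}+\xi^{-q}\bigr)\qquad\text{for }\xi\geq\xi_0.
\end{equation}
The right side does not depend on $n$, and for $q=2$ it is summable over the integers $\xi\geq\xi_0$. The symmetric measures $\mu_n$ are therefore tight, and a subsequence converges weakly to a symmetric probability measure $\mu$. The kernels of $T_{\mu_n}$ are bounded by $1$ and converge pointwise along this subsequence, so the operators converge to $T_\mu$ in the Hilbert--Schmidt norm. Hence $\lambda_j(\mu)=\lambda_j$ for all $j$.

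Given $s>0$, we use \eqref{e:uniform} with $q=s+2$. Since $\sum_jj^s\lambda_j\geq1$,
\[
\int_\R\abs\omega^s\dd\mu_n\leq\xi_0^s+2c_{s+2}\sum_{\xi=\xi_0}^\infty(\xi+1)^s\bigl(2\lambda_{\lfloor\xi/100\rfloor}+\xi^{-s-2}\bigr)\leq C_s\sum_{j\geq1}j^s\lambda_j.
\]
This bound passes to the weak limit $\mu$.

Let $d(t)\in L^2(\mu)$ be the function $\omega\mapsto e^{\ii\omega t}$, and let $H_0$ be the closed real span of the $d(t)$, $t\in[0,1]$. Since $\mu$ is symmetric, $H_0$ is a real Hilbert space, and $d$ is a stationary dictionary in it. Its frame operator is injective on $H_0$, and its eigenvalues are the positive $\lambda_j$. The isometry from $H_0$ into $H$ that matches its eigenvectors with those of $M$ carries $d$ to the required dictionary.

(ii) For $k\geq1$, let $P_k$ be the orthogonal projection of $L^2[0,1]$ onto the polynomials of degree less than $k$, and put $e_\omega(t)\Let e^{\ii\omega t}$. Taylor expansion at $t=1/2$ gives $\norm{e_\omega-P_ke_\omega}\leq(\abs\omega/2)^k/k!$, which is at most $2^{-k}$ when $\abs\omega\leq k/e$. By Ky Fan's principle,
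\[
\sum_{j>k}\lambda_j\leq\trace\bigl((I-P_k)T_\mu\bigr)=\int_\R\norm{e_\omega-P_ke_\omega}^2\dd\mu\leq4^{-k}+\mu\bigl(\{\abs\omega>k/e\}\bigr).
\]
Multiplying by $(k+1)^s-k^s$ and summing over $k\geq1$, we obtain
\[
\sum_{j\geq1}j^s\lambda_j\leq1+\sum_{k\geq1}(k+1)^s4^{-k}+\int_\R\bigl(e\abs\omega+1\bigr)^s\dd\mu,
\]
which implies the assertion.
\end{proof}

\section{Conclusion and future directions}\label{s:conclusion}

Requiring a dictionary to be the reachability matrix of a real lossless system does not raise the optimal cost, even with a single input. We have determined the least speed that guarantees this for all distributions, in discrete and in continuous time, and found that it is set by the isotropic distribution. The same low-pass inequality also solves the realization problem in infinite dimensions.

Our proofs use Landau's existence theorem and compactness, and we have not given an algorithm. The thresholds are exact for the class of all distributions, but an individual $V$ may need less speed, as the planar example shows. It would be of interest to find the least speed as a function of $\Sigma_V$, and the optimal value of \eqref{e:design} below that speed.

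\end{document}
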